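# PEEL: Structure-Aware Private Mean Estimation from $d^{1/3}$ Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing the mean of binary vectors of length $d$ under differential privacy takes about $\sqrt d$ records in the worst case. Variance-aware estimators help when most coordinates vary little. They gain nothing when the coordinates vary a lot but are tied together by an unknown nonlinear rule. We show that such structure can be exploited, and we determine by how much.

Suppose the data matrix lies in a class that is closed under submatrices and whose $m\times m$ members can be encoded in $m\,\mathrm{polylog}(m)$ bits. This covers every semialgebraic latent factor model, with all of its parameters unknown. We prove that $\tilde O(d^{1/3}/\varepsilon)$ records suffice to estimate every coordinate of the mean. The exponent does not depend on the model or on its latent dimension. If a $\zeta$ fraction of each column is corrupted, the bound becomes $\tilde O((d^{1/3}+\sqrt{\zeta d})/\varepsilon)$.

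These bounds are optimal up to logarithms for every such class that contains arbitrarily large staircase matrices. For every submatrix-closed class that does not, uncorrupted data needs a number of records independent of $d$. The main algorithm is not polynomial-time.

## 1 Introduction

The means of $d$ binary attributes can be released privately, to constant accuracy, from $\tilde O(\sqrt d)$ records, and this is tight in the worst case [BUV14]. Aumüller, Lebeda, Nelson and Pagh [ALNP23] asked how structure in the data can improve on worst-case bounds. Their algorithm PLAN exploits skew in the coordinate variances, and they proposed looking next at structure that the standard basis does not show. Later work has treated linear structure, as described by the covariance matrix [DJY+24, GLS+26]. This paper treats structure that is nonlinear and hidden from the algorithm.

**Motivating example.** A survey asks $n$ people $d$ yes/no questions. Person $i$ has traits $y_i\in\mathbf R^k$, question $j$ has parameters $(z_j,\theta_j)\in\mathbf R^{k+1}$, and the answer is
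$$X_{ij}=\mathbf 1[\langle y_i,z_j\rangle\ge\theta_j].$$
The curator sees only $X$. For constant $k$ this data has few degrees of freedom, yet existing guarantees do not benefit:

- PLAN has privacy error proportional to $\|\boldsymbol\sigma\|_1/n$ in $\ell_2$, where $\boldsymbol\sigma$ lists the coordinate standard deviations. Balanced questions have $\sigma_j=\Theta(1)$, so constant error per coordinate still takes $\sqrt d$ records.
- Subspace methods [SS21, Tsf24] need low rank or a large spectral gap, and thresholding destroys both.
- If the question parameters were public, only $d^{O(k)}$ rows would be possible and $\mathrm{polylog}(d)$ records would suffice [BLR08, HR10]. As they are hidden, every vector in $\{0,1\}^d$ is a possible row.

We show that the right number of records is $\tilde\Theta(d^{1/3})$ for every constant $k\ge1$. One might expect the exponent to approach $1/2$ as $k$ grows, because nearest neighbors in the latent space become distant. In fact $k$ enters only through a polynomial factor.

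Our contributions are as follows.

- We present PEEL, an estimator that removes influential records at random and then adds far less noise than the Gaussian mechanism (Section 3).
- We prove that it needs $\tilde O(d^{1/3})$ records whenever the submatrices of the data are compressible, and that it tolerates corrupted entries (Section 4).
- We apply this to binary and real-valued latent factor models (Section 5).
- We characterize the hereditary classes that allow dimension-free estimation, and show that all others need $\Omega(d^{1/3})$ records (Section 6).

*Scope.* A dataset is a matrix $X\in\{0,1\}^{n\times d}$ with rows $x_1,\dots,x_n$ and mean $\mu=\frac1n\sum_i x_i$. Neighboring datasets differ in one row. Privacy must hold for all datasets, and structure is assumed only for accuracy.

We measure the normalized error $d^{-1/p}\|\tilde\mu-\mu\|_p$. Our upper bounds hold for $p=\infty$ and our lower bounds for $p=1$, so both hold for every $p$. For independently sampled rows, estimating the population mean adds an error of $O(\sqrt{\log(2d)/n})$.

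For index sequences $I$ and $J$, in any order and with repetitions allowed, let $X[I,J]$ be the corresponding submatrix. A class $\mathcal C$ of binary matrices is *hereditary* if it is closed under this operation. Let $\mathcal C_m$ be its set of $m\times m$ members. The *rate* of $\mathcal C$ is the least $s=s(n)\ge1$ such that
$$|\mathcal C_m|\le 2^{sm}\quad\text{for all } m\le n .$$
The class is *compressible* if $s(n)\le\mathrm{polylog}(n)$. A dataset is *$\zeta$-close* to $\mathcal C$ if it differs from some member of $\mathcal C$ in at most $\zeta n$ entries of each column. The *staircase* $\mathrm{St}_k$ is the $k\times k$ matrix with entries $\mathbf 1[i\le j]$.

*Our results.* Throughout, $n\ge3$, $\varepsilon\in(0,1]$, $\alpha,\delta\in(0,1/2]$, $\zeta\in[0,1]$ and $L=\ln(nd/\delta)$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ be a hereditary class of rate $s$, and suppose*
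$$\varepsilon n\ \ge\ (sL/\alpha)^{C}\,\big(d^{1/3}+\sqrt{\zeta d}\big).$$
*Then there is an $(\varepsilon,\delta)$-differentially private algorithm with $\mathbf E\|\tilde\mu-\mu\|_\infty\le\alpha$ on every $n\times d$ dataset that is $\zeta$-close to $\mathcal C$.*

The second term has a variance-aware reading. Flipping entries at rate $\zeta$ leaves residuals of standard deviation about $\sqrt\zeta$. PLAN's privacy error for those residuals alone is proportional to $\sqrt{\zeta d}/n$ per coordinate. So at constant accuracy we pay for the residual variance, plus $d^{1/3}$ for not knowing the model's parameters.

The next two results need no compressibility.

**Theorem 1.2.** *Let $\mathcal C$ be hereditary and contain every staircase. Suppose an $(\varepsilon,\frac1{50n})$-differentially private algorithm has $\mathbf E\|\tilde\mu-\mu\|_1\le d/6$ on every $n\times d$ dataset that is $\zeta$-close to $\mathcal C$. Then $1+\varepsilon n=\Omega(d^{1/3}+\sqrt{\zeta d})$.*

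**Theorem 1.3.** *For all $k,\alpha,\varepsilon$ there is an $n_0$ such that, for $n\ge n_0\ln(2/\delta)$ and every $d$, some $(\varepsilon,\delta)$-differentially private algorithm has $\mathbf E\|\tilde\mu-\mu\|_\infty\le\alpha$ on every $n\times d$ dataset without $\mathrm{St}_k$ as a submatrix.*

To combine them, fix $\varepsilon=1$, $\delta=n^{-2}$, $\alpha\le1/6$ and $p\in[1,\infty]$. Let $n_{\mathcal C}(d)$ be the least size from which on expected error $\alpha$ is achievable on $\mathcal C$.

**Corollary 1.4.** *For every hereditary class $\mathcal C$:*

| Class | $n_{\mathcal C}(d)$ |
|---|---|
| misses some staircase | $O(1)$ |
| contains every staircase | $\Omega(d^{1/3})$ |
| contains every staircase and is compressible | $\tilde\Theta(d^{1/3})$ |

Thus $0$ and $1/3$ are the only exponents that a compressible class can have.

## 2 Preliminaries

### 2.1 Differential privacy

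An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(X)\in Z]\le e^\varepsilon\Pr[\mathcal M(X')\in Z]+\delta$ for all neighbors $X,X'$ and events $Z$. This inequality holds whenever the *privacy loss*, the log-likelihood ratio of $\mathcal M(X)$ to $\mathcal M(X')$, is at most $\varepsilon$ with probability $1-\delta$ under $\mathcal M(X)$.

We cannot use the stronger notion zCDP of [ALNP23]. Under zCDP, $\Omega(\sqrt d)$ records are needed even when all rows are equal [SS21].

We use basic composition and the following standard facts.

**(F1) Exponential mechanism [MT07].** Draw one of $N$ items with probability proportional to $e^{\mathrm{score}}$. The expected score is at least the maximum minus $\ln N$. If every score changes by at most $c$, every probability changes by a factor of at most $e^{2c}$.

**(F2) Gaussian noise.** If the centers of two spherical Gaussians of equal variance are $\beta$ standard deviations apart, the privacy loss exceeds $\beta^2/2+\beta\sqrt{2y}$ with probability at most $e^{-y}$. In particular, $\mu$ can be released with $(1,\delta)$-DP and expected $\ell_\infty$ error $O(L\sqrt d/n)$.

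**(F3) Subsampling [BBG18].** Running a $(2,\delta)$-DP algorithm on a uniformly random set of $\lfloor\varepsilon n/7\rfloor$ rows is $(\varepsilon,\delta)$-DP.

**(F4) Group privacy.** An $(\varepsilon,\delta)$-DP algorithm is $(1,eg\delta)$-DP for changes of $g\le1/\varepsilon$ rows.

**(F5) Histograms [BNS16].** Given at most $n$ items from any domain, an $(\varepsilon,\delta)$-DP algorithm can list at most $n$ items. With probability $1-1/n$, the list includes every item that occurs at least $C_0\varepsilon^{-1}\ln(n/\delta)$ times, for an absolute constant $C_0$.

### 2.2 Accumulated risk of removal

A record that risks removal in every round cannot accumulate much risk before it is removed. Gupta et al. [GLM+10] used this principle to analyze private set cover.

**Lemma 2.1.** *Let $(\mathcal F_t)$ be a filtration. Let $I_t\in\{0,1\}$ and $\beta_t\in[0,I_t]$ be $\mathcal F_t$-measurable, with $I_{t+1}\le I_t$ and $\Pr[I_{t+1}=0\mid\mathcal F_t]\ge\beta_t$. Then $\Pr[\sum_{t\le T}\beta_t>1+y]\le e^{-y}$ for $y\ge0$.*

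*Proof.* Since $(1-\beta)e^\beta\le1$, the process $M_t=I_t\exp(\sum_{t'<t}\beta_{t'})$ is a nonnegative supermartingale with $M_1\le1$. If the sum exceeds $1+y$, then $M_t>e^y$ at the last $t\le T$ with $\beta_t>0$. The maximal inequality gives the claim. ∎

## 3 Algorithm

The estimator first privately selects a small *dictionary* of candidate columns, and then runs PEEL with it.

**Definition 3.1.** A *dictionary of size $b\ge1$* consists of a set $U$ of *labels*, a map $\mathrm{lab}:\{0,1\}^d\to U\cup\{\bot\}$, and a set $H$ of functions $U\to\{0,1\}$, where $1\le|U|,|H|\le e^b$.

Given $X$, write $u_i=\mathrm{lab}(x_i)$, and call row $i$ *labeled* if $u_i\neq\bot$. For a tolerance $\xi\ge0$, two numbers measure the fit:

- $\mathrm{unl}$ is the number of unlabeled rows.
- $\mathrm{out}$ is the least size of a set $O$ of *outlier* rows such that every column $j$ has some $h_j\in H$ with $h_j(u_i)\ne X_{ij}$ for at most $\xi$ labeled rows $i\notin O$.

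Each changes by at most one when a row is replaced.

### 3.1 PEEL overview

Even with a good dictionary, we cannot afford to privately select $h_j$ for all $d$ columns. PEEL instead keeps a public distribution $\nu$ on labels. It estimates $\mu_j$ by a soft minimum, over candidates $h$, of $\nu(h)$ plus a penalty for the mistakes of $h$ on column $j$. Here $\nu(h)$ is the expectation of $h$ under $\nu$.

A row affects this estimate only when the near-minimizers err on it. For uncorrupted data we want this to happen on about $d/n$ columns per row. The $\ell_2$ sensitivity is then about $\sqrt{d/n}/n$, which is small once $n\gg d^{1/3}$.

To enforce this for every row, PEEL runs $T$ rounds. Each round picks a random column, publishes a random near-minimizer for it, and removes the rows it gets wrong. A row's influence on the $d$ estimates is bounded by its probability of removal. By Lemma 2.1, that probability is $\tilde O(1/T)$ on average over the rounds. PEEL therefore outputs the average of the estimates over all rounds.

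Two devices keep the number of removed rows small. Candidates are majority votes with a margin-based penalty, so outliers cannot push out many other rows without being removed themselves. And labels with a close vote lose weight in $\nu$, so an inaccurate $\nu$ corrects itself.

Let $r=\lceil\log_2n\rceil$ and $R=2r+1$. A *committee* is a tuple $f\in H^R$, and $\mathrm{maj}_f:U\to\{0,1\}$ is its majority vote. A label is *contested* by $f$ if $r$ or $r+1$ members vote $1$ on it. For a labeled row $x$, let $v_j(x,f)$ be the number of members whose vote on $\mathrm{lab}(x)$ differs from the $j$th entry of $x$. Define
$$\psi(v)=\min\{1,2^{v-r}\},\qquad \phi(v)=\sum_{a=1}^v\psi(a).$$
Then $\phi(0)=0$, $\phi(v)\le R\psi(v)$ for $v\le R$, and $\phi(v)\ge1$ for $v\ge r$.

Let $Q=\{\pm\mathrm{maj}_f:f\in H^R\}$. For $q\in Q$ put $q(\bot)=0$ and $P(q)=\frac1n\sum_iq(u_i)$. The parameters are
$$A=2+2\ln\frac{12}\delta,\qquad\gamma=\frac1{6A},\qquad\kappa=\frac\gamma R,$$
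$$\lambda=\frac{Rb}{\kappa\alpha^2n},\qquad T=\Big\lfloor\frac{\alpha n}{R(\xi+b/\kappa)}\Big\rfloor,\qquad\eta=\frac b{\alpha T}.$$

**Algorithm 1 (PEEL).** The input is $X$, a dictionary of size $b$, and $\xi,\alpha,\delta$. Let $S_1$ be the set of labeled rows and let $w_1\equiv1$ on $U$. For $t=1,\dots,T$:

1. Let $\nu_t=w_t/W_t$, where $W_t=\sum_uw_t(u)$. For every column $j$ set
$$\mathcal E_{t,j}(f)=\frac{\nu_t(\mathrm{maj}_f)}\lambda+\kappa\sum_{i\in S_t}\phi(v_j(x_i,f)),\qquad G_{t,j}=-\lambda\ln\sum_{f\in H^R}e^{-\mathcal E_{t,j}(f)}.$$
2. Draw $q_t\in Q$ with probability proportional to $\exp\big(\frac n{12T}(P(q)-\nu_t(q))\big)$.
3. Draw $j_t\in[d]$ uniformly. Draw $f_t$ with probability proportional to $e^{-\mathcal E_{t,j_t}(f)}$.
4. Draw $\tau_t\in[0,1]$ uniformly and set $S_{t+1}=\{i\in S_t:\psi(v_{j_t}(x_i,f_t))<\tau_t\}$.
5. Set $w_{t+1}(u)=w_t(u)e^{\eta q_t(u)}$, and halve this value if $u$ is contested by $f_t$.

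Return $\tilde\mu=\frac1T\sum_tG_t+\mathcal N\big(0,\frac{4\lambda^2d}T\mathbf I\big)$, where $G_t=(G_{t,j})_{j\le d}$.

### 3.2 PEEL building blocks

Compressibility provides a short, data-independent list of dictionaries, one of which fits the data.

**Lemma 3.2.** *Let $\mathcal C$ be hereditary, with $|\mathcal C_m|\le2^{sm}$ for some $m\ge2$ and $s\ge1$. Put $D=\lfloor\log_2d\rfloor+1$ and $b=16sD^2/\alpha$. There is a list of at most $\exp(Dm(\ln d+s+4))$ dictionaries of size $b$ with the following property. For every $n\times d$ matrix in $\mathcal C$, some listed dictionary has $\mathrm{unl}\le\alpha n$, and has $\mathrm{out}=0$ at tolerance $16sn/m$.*

*Proof.* For a finite set $\mathcal S$ of strings of equal length, let $\pi(z\mid\text{prefix})$ be the fraction of strings with that prefix that continue with the symbol $z$. Set it to $0$ if there are none. For every string in $\mathcal S$, telescoping gives
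$$\sum_a\log_2\frac1{\pi(z_a\mid z_1,\dots,z_{a-1})}=\log_2|\mathcal S|.\tag{1}$$
We use three sets of strings:

- the $m\times(m-1)$ members of $\mathcal C$, read as strings of $m$ rows;
- the $(m-1)\times m$ members, read as strings of $m$ columns;
- the members of $\mathcal C_m$, read as strings of $m^2$ entries in row-major order.

Duplicating the last row or column is injective. So these sets, and also $\mathcal C_{m-1}$, have at most $2^{sm}$ elements.

*Charts.* A *chart* consists of columns $J\in[d]^{m-1}$, a matrix $M\in\mathcal C_{m-1}$, and positions $a_1,\dots,a_4\in[m]$. There are at most $d^m2^{sm}m^4$ charts. Put $g=16sD/\alpha$. A chart determines three objects.

- $U'$ is the set of $u\in\{0,1\}^{m-1}$ with $\pi(u\mid\text{first }a_1-1\text{ rows of }M)\ge2^{-g}$.
- $V'$ is the set of $c\in\{0,1\}^{m-1}$ with $\pi(c\mid\text{first }a_2-1\text{ columns of }M)\ge2^{-g}$.
- For $u,c\in\{0,1\}^{m-1}$, insert $u$ as row $a_3$ and $c$ as column $a_4$ into $M$, leaving entry $(a_3,a_4)$ blank. Let $h_c(u)$ be the more likely value of that entry under $\pi$, given the entries before it. Ties go to $0$.

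Clearly $|U'|,|V'|\le2^g$.

*One chart handles half of any set of columns.* Fix $X\in\mathcal C$ and a nonempty $K\subseteq[d]$. Draw $I\in[n]^{m-1}$, $J\in K^{m-1}$ and the four positions uniformly, and let $M=X[I,J]$. Draw also a uniform row $i$ and a uniform column $j\in K$, and put $u=X[i,J]$ and $c=X[I,j]$.

Inserting $i$ into $I$ at a uniform position gives a uniform element of $[n]^m$ that is independent of the position. The same holds for $j$ and $J$. The enlarged submatrices lie in $\mathcal C$. Hence, by (1), the expected values of $\log_2(1/\pi)$ for the inserted row, column and entry are at most $s$, $s$ and $s/m$. A wrongly predicted entry has $\pi\le1/2$. Markov's inequality now gives
$$\Pr[u\notin U']\le\frac sg,\qquad\Pr[c\notin V']\le\frac sg,\qquad\Pr[h_c(u)\ne X_{ij}]\le\frac sm .$$

Call column $j$ *covered* if $c\in V'$ and $h_c(X[i,J])\ne X_{ij}$ for at most $16sn/m$ rows $i$. The expected fraction of uncovered columns in $K$ is at most $1/16+1/16$, so it exceeds $1/2$ with probability at most $1/4$. The fraction of rows with $X[i,J]\notin U'$ exceeds $2s/g$ with probability at most $1/2$. Some chart avoids both events.

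*Combining charts.* Apply this $D$ times, each time to the columns not yet covered, and repeat the last chart if none remain. Since $d/2^D<1$, every column gets covered.

Any $D$ charts define a dictionary. Its label set is $U=U'_1\times\dots\times U'_D$. The label of $x$ is $(x[J_1],\dots,x[J_D])$ if this lies in $U$, and $\bot$ otherwise. The set $H$ consists of the functions $h_c$ of the $l$th chart applied to the $l$th component, for $l\le D$ and $c\in V'_l$. Both $U$ and $H$ have at most $e^{Dg}=e^b$ elements.

List all such dictionaries with nonempty $U$ and $H$. The one constructed for $X$ has $\mathrm{out}=0$ and $\mathrm{unl}\le2sDn/g\le\alpha n$. ∎

## 4 Analysis

We first analyze PEEL with a fixed dictionary, under the assumption
$$n\ \ge\ R^2b\,(\xi+b/\kappa)/\alpha^3.\tag{2}$$
This gives $T\ge b/\alpha^2$, and hence $\eta\le\alpha$.

**Theorem 4.1.** *Under (2), PEEL is $(1,\delta)$-DP, and on every dataset*
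$$\mathbf E\|\tilde\mu-\mu\|_\infty=O\Big(\alpha+\frac{\mathrm{unl}}n+\frac{R^2b\cdot\mathrm{out}}{\alpha^2n}+\lambda\sqrt{\frac{dL}T}\Big).$$

### Analysis outline

*Privacy.* We bound the privacy loss of the output together with the *transcript* $(q_t,j_t,f_t,\tau_t)_{t\le T}$. This uses no assumption on the data.

*Utility.* There are three parts. Few rows are removed. The distributions $\nu_t$ are accurate on average. Given these two facts, every estimate $G_{t,j}$ is accurate on average over $t$.

### 4.1 Privacy

Fix a row $x$ of $X$. Compare the run on $X$ with the run in which $x$ is declared unlabeled, marked by a superscript $-$. We show that in both directions the privacy loss is at most $1/2$, except with probability $\delta/3$. Neighbors that differ in $x$ share the second run, so this gives $(1,(1+e^{1/2})\delta/3)$-DP, which suffices.

The transcript determines every $\nu_t$. Given the transcript, each row's survival depends only on that row. Let $I_t$ indicate that $x$ has a label and passes the test of step 4 in all rounds before $t$. This is a function of the transcript, so it is defined in both runs.

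Let $p_{t,j}\propto e^{-\mathcal E_{t,j}}$ and $p^-_{t,j}\propto e^{-\mathcal E^-_{t,j}}$ be the two distributions of committees. Define
$$a_{t,j}=I_t\,\mathbf E_{f\sim p^-_{t,j}}\psi(v_j(x,f)),\qquad a_t=\frac1d\sum_ja_{t,j},$$
$$\Delta_{t,j}=\frac{G_{t,j}-G^-_{t,j}}\lambda=-\ln\mathbf E_{f\sim p^-_{t,j}}e^{-\kappa I_t\phi(v_j(x,f))}.$$
Since $0\le\kappa\phi\le\gamma\psi$, Jensen's inequality and the definitions give
$$0\le\Delta_{t,j}\le\gamma a_{t,j},\qquad\ln\frac{p_{t,j}(f)}{p^-_{t,j}(f)}=\Delta_{t,j}-\kappa I_t\phi(v_j(x,f)).\tag{3}$$
In particular $p_{t,j}\ge e^{-\gamma}p^-_{t,j}\ge p^-_{t,j}/2$. So in either run, the conditional probability that $I_{t+1}=0$ is at least

- $I_t\psi(v_{j_t}(x,f_t))$, given the transcript up to $f_t$;
- $a_{t,j_t}/2$, given the transcript up to $j_t$;
- $a_t/2$, given the transcript up to $q_t$.

Apply Lemma 2.1 to each of these three filtrations with $y=\ln(12/\delta)$. In either run, except with probability $\delta/4$,
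$$\sum_tI_t\psi(v_{j_t}(x,f_t))\le A,\qquad\sum_ta_{t,j_t}\le A,\qquad\sum_ta_t\le A.\tag{4}$$

The draws of $j_t$ and $\tau_t$ incur no privacy loss. The rest has three terms.

*Queries.* The value $nP(q)$ differs by at most one between the runs. By (F1), the draws of $q_t$ contribute at most $T\cdot\frac2{12T}=\frac16$ in absolute value.

*Committees.* By (3) and the first two bounds in (4), the draws of $f_t$ contribute at most $\gamma A=\frac16$ in absolute value.

*Output.* Put $\bar a_j=\frac1T\sum_ta_{t,j}\in[0,1]$. By (3) and the third bound in (4),
$$\Big\|\frac1T\sum_t(G_t-G_t^-)\Big\|_2^2\le\lambda^2\gamma^2\sum_j\bar a_j^2\le\lambda^2\gamma^2\sum_j\bar a_j\le\frac{\lambda^2\gamma^2dA}T .$$
The two Gaussians are therefore at most $\gamma\sqrt A/2$ standard deviations apart. By (F2) and $2y\le A$, the output contributes at most $\gamma^2A/8+\gamma A/2\le\frac16$, except with probability $\delta/12$.

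The three terms sum to at most $1/2$, and the failure probabilities sum to $\delta/3$. ∎

### 4.2 Part 1: Bounding the number of removed rows

Fix $O$ and the functions $h_j$ from Definition 3.1. Let $\ell=1-|S_{T+1}|/n$ be the fraction of rows that are unlabeled or removed.

**Lemma 4.2.** $\mathbf E\,\ell\le11\alpha+(\mathrm{unl}+3R\cdot\mathrm{out})/n$.

*Proof.* Let $c_t$ be the $\nu_t$-mass of the labels contested by $f_t$. We first bound the total of the $c_t$.

We may assume $S_1\ne\emptyset$. Let $t^*\le T$ be the last round with $S_{t^*}\ne\emptyset$. A row with a contested label has $v\ge r$, so $\psi=1$ and the row is removed. The label of a row in $S_{t^*}$ was therefore never halved before round $t^*$, and $W_{t^*}\ge e^{-\eta T}$. On the other hand, $W_1\le e^b$ and $W_{t+1}\le e^\eta(1-c_t/2)W_t$. Hence
$$\sum_{t\le t^*}c_t\le2b+4\eta T+1\le7b/\alpha.\tag{5}$$

Now condition on the transcript up to $j_t=j$, and write $\mathcal E=\mathcal E_{t,j}$ and $f=f_t$. Let $f^l$ be $f$ with its $l$th member replaced by $h_j$. The map $f\mapsto f^l$ is $|H|$-to-one onto its image, so $\mathbf E\,e^{\mathcal E(f)-\mathcal E(f^l)}\le|H|$. By Jensen's inequality,
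$$\mathbf E\sum_{l=1}^R\big(\mathcal E(f)-\mathcal E(f^l)\big)\le Rb.\tag{6}$$

We bound the sum from below, term by term. Write $v_i=v_j(x_i,f)$.

- Replacing one member changes the majority only on contested labels. So the $\nu_t$ term contributes at least $-Rc_t/\lambda$.
- If $h_j$ is right on row $i$, then $v_i$ of the replacements lower $v_i$ by one and the others leave it unchanged. The row contributes $\kappa v_i\psi(v_i)\ge\kappa(\psi(v_i)-1/n)$.
- If $h_j$ is wrong on row $i$, the row contributes $-\kappa(R-v_i)\psi(v_i+1)\ge-2\kappa R\psi(v_i)$.

Substituting into (6), with sums over $i\in S_t$,
$$\mathbf E\sum_{\text{right}}\psi(v_i)\le1+2R\,\mathbf E\sum_{\text{wrong}}\psi(v_i)+\frac R\kappa\Big(b+\frac{\mathbf Ec_t}\lambda\Big).$$

Row $i$ is removed with probability $\psi(v_i)$, and at most $\xi$ of the wrong rows lie outside $O$. Let $N_t$ and $N_t^O$ count the rows and the outliers removed in round $t$. Then
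$$\mathbf EN_t\le1+3R(\xi+\mathbf EN_t^O)+\frac R\kappa\Big(b+\frac{\mathbf Ec_t}\lambda\Big).$$

Multiply by the indicator of $S_t\ne\emptyset$, which is fixed by the conditioning, take expectations and sum over $t$. By (5) and $\sum_tN_t^O\le\mathrm{out}$,
$$\mathbf E\sum_tN_t\le T+3RT\Big(\xi+\frac b\kappa\Big)+3R\cdot\mathrm{out}+\frac{7Rb}{\kappa\lambda\alpha}\le11\alpha n+3R\cdot\mathrm{out}.\qquad∎$$

### 4.3 Part 2: Bounding the error of $\nu_t$

Let $\mathrm{err}_t=\max_{q\in Q}(P(q)-\nu_t(q))$. Since $Q=-Q$, this also bounds the absolute differences.

**Lemma 4.3.** $\mathbf E\,\frac1T\sum_t\mathrm{err}_t\le3\alpha+\mathbf E\,\ell$.

*Proof.* Hoeffding's lemma gives $W_{t+1}\le W_t\exp(\eta\nu_t(q_t)+\eta^2)$. The label of a row $i\in S_{T+1}$ was never halved, so $W_{T+1}\ge\exp(\eta\sum_tq_t(u_i))$. For such a row,
$$\frac1T\sum_t\big(q_t(u_i)-\nu_t(q_t)\big)\le\frac b{\eta T}+\eta\le2\alpha .$$
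For every other row the left side is at most $1$. Averaging over all rows gives $\frac1T\sum_t(P(q_t)-\nu_t(q_t))\le2\alpha+\ell$.

By (F1), $\mathrm{err}_t$ exceeds $P(q_t)-\nu_t(q_t)$ in expectation by at most $12T\ln|Q|/n\le24TRb/n\le24\kappa\alpha\le\alpha$. ∎

### 4.4 Part 3: Bounding the error of the estimates

**Lemma 4.4.** *For all $t$ and $j$,*
$$|G_{t,j}-\mu_j|\le\mathrm{err}_t+\ell+2\alpha+\frac{2R^2b\cdot\mathrm{out}}{\alpha^2n}.$$

*Proof.* Note that $\lambda\kappa\ge1/n$. By (2), also $\lambda\kappa R\xi\le\alpha$ and $\lambda Rb\le\alpha$.

For the upper bound, keep only the committee $(h_j,\dots,h_j)$ in the sum that defines $G_{t,j}$. This gives $G_{t,j}\le\nu_t(h_j)+\lambda\kappa R(\xi+\mathrm{out})$. Moreover,
$$\nu_t(h_j)\le P(h_j)+\mathrm{err}_t\le\mu_j+(\xi+\mathrm{out})/n+\mathrm{err}_t .$$
Hence $G_{t,j}-\mu_j\le\mathrm{err}_t+2\lambda\kappa R(\xi+\mathrm{out})$, where $\lambda\kappa R=R^2b/(\alpha^2n)$.

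For the lower bound, take any committee $f$, and suppose its majority errs on $z$ rows of $S_t$ in column $j$. Each such row has $\phi\ge1$, so
$$\lambda\mathcal E_{t,j}(f)\ge P(\mathrm{maj}_f)-\mathrm{err}_t+z/n\ge\mu_j-\ell-\mathrm{err}_t .$$
There are at most $e^{Rb}$ committees, so $G_{t,j}\ge\mu_j-\ell-\mathrm{err}_t-\lambda Rb$. ∎

The Gaussian noise has expected $\ell_\infty$ norm $O(\lambda\sqrt{dL/T})$. Together with Lemmas 4.2–4.4, this completes the proof of Theorem 4.1.

### 4.5 Proof of Theorem 1.1

Put $\Lambda=sL/\alpha\ge2$. It is enough to reach error $O(\alpha)$, since $\alpha$ can be rescaled.

*Subsampling.* Draw $n'=\lfloor\varepsilon n/7\rfloor$ rows without replacement. In expectation this moves the mean by $O(\sqrt{L/n'})=O(\alpha)$ in $\ell_\infty$. By heredity and a Chernoff bound, with probability $1-1/n$ the sample is $\zeta'$-close to $\mathcal C$, for $\zeta'=\min\{1,2\zeta+\Theta(L/n')\}$. The exceptional event costs at most $1/n$ once the output is clipped to $[0,1]^d$. Since $n'\ge d^{1/3}$, we have $\sqrt{\zeta'd}=O(\sqrt{\zeta d}+\sqrt L\,d^{1/3})$.

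Rename $n',\zeta'$ as $n,\zeta$, keeping the values of $s,L,\Lambda$. By (F3), it remains to give a $(2,\delta)$-DP algorithm when
$$\zeta\ge1/n\qquad\text{and}\qquad n\ge\Lambda^{C-O(1)}(1+\sqrt{\zeta d}).\tag{7}$$

Let $C_1$ be a large constant, chosen before $C$. If $\zeta>\Lambda^{-C_1}$, then (7) shows that the Gaussian mechanism (F2) suffices. So assume $\zeta\le\Lambda^{-C_1}$.

*Selecting a dictionary.* With $D$ and $b$ from Lemma 3.2, set
$$B=\frac{R^2b}{\alpha^3},\qquad m=\Big\lfloor\frac1{\zeta BD(2\ln d+2s+9)}\Big\rfloor,\qquad\xi=\frac{16sn}m+\zeta n .$$
The quantities $B,D,b,R,1/\kappa$ are all at most $\Lambda^{O(1)}$. For large $C_1$ we therefore have $2\le m\le n$ and $\xi+b/\kappa\le\Lambda^{O(1)}\zeta n\le n/B$. The last inequality is (2).

Give each dictionary in the list of Lemma 3.2 the cost $\max\{\mathrm{unl}-\alpha n,\mathrm{out}\}$, at tolerance $\xi$. Draw one with probability proportional to $e^{-\mathrm{cost}/2}$, and run PEEL with it. The selection is $(1,0)$-DP by (F1), so the whole algorithm is $(2,\delta)$-DP.

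*Accuracy.* Let $X$ be $\zeta$-close to $X^0\in\mathcal C$, and take the dictionary that Lemma 3.2 gives for $X^0$. Its labels depend on at most $Dm$ columns, so at most $Dm\zeta n$ rows have different labels in $X$ and $X^0$. On the other labeled rows, each column of $X$ has at most $\xi$ mistakes. This dictionary thus has cost at most $Dm\zeta n$.

By (F1) and $\zeta n\ge1$, the selected dictionary satisfies
$$\mathbf E\,\mathrm{cost}\le Dm\zeta n+2Dm(\ln d+s+4)\le n/B .$$
So $\mathbf E\,\mathrm{unl}\le2\alpha n$ and $\mathbf E\,\mathrm{out}\le\alpha^3n/(R^2b)$. The first three terms in Theorem 4.1 are $O(\alpha)$ in expectation.

Finally, $\lambda\le\Lambda^{O(1)}/n$ and $T\ge\Lambda^{-O(1)}/\zeta$. The noise term is at most $\Lambda^{O(1)}\sqrt{\zeta d}/n$, which is at most $\alpha$ by (7) when $C$ is large. ∎

## 5 Examples of compressible classes

### 5.1 Binary data

Fix polynomials $P_1,\dots,P_t$ of degree at most $\Delta\ge1$ on $\mathbf R^k\times\mathbf R^k$, and a Boolean function $\Phi$ of their signs. The associated *semialgebraic class* consists of all matrices
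$$X_{ij}=\Phi\big(\mathrm{sign}\,P_1(y_i,z_j),\dots,\mathrm{sign}\,P_t(y_i,z_j)\big),\qquad y_i,z_j\in\mathbf R^k .$$
Examples include membership of hidden points in hidden halfspaces, balls, boxes, or polytopes with boundedly many facets.

**Lemma 5.1.** *This class is hereditary and has rate at most $2k\log_2(50\Delta tn^2)$.*

*Proof.* Heredity is immediate. A family of $N$ polynomials of degree at most $\Delta$ in $V\ge2$ variables has at most $(50\Delta N)^V$ sign patterns. This follows from [Mat02, Theorem 6.2.1] for $N\ge V$, and from the trivial bound $3^N$ otherwise. An $m\times m$ member is determined by the signs of $tm^2$ polynomials in $2km$ variables. ∎

The motivating example therefore needs $(kL/\alpha)^{O(1)}d^{1/3}/\varepsilon$ records. It contains all staircases already for $k=1$, so the exponent is tight.

### 5.2 Real-valued data

**Corollary 5.2.** *If $\varepsilon n\ge(kL/\alpha)^{C'}d^{1/3}$ for a suitable absolute constant $C'$, there is an $(\varepsilon,\delta)$-DP algorithm on $[0,1]^{n\times d}$ with expected $\ell_\infty$ error at most $\alpha$ whenever*
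$$X_{ij}=g_j(\langle y_i,z_j\rangle)$$
*for some $y_i,z_j\in\mathbf R^k$ and nondecreasing functions $g_j:\mathbf R\to[0,1]$. None of these need be known to the algorithm.*

*Proof.* Replace column $j$ by the binary columns $\mathbf 1[X_{ij}\ge l\alpha/2]$ for $1\le l\le2/\alpha$. This acts on each row separately. The sum of these columns, times $\alpha/2$, is within $\alpha/2$ of the original column. Each of them is the indicator of a halfspace on the points $y_i$. Apply Lemma 5.1 and Theorem 1.1 with accuracy $\alpha/2$. ∎

## 6 Generic bounds in the absence of compressibility

### 6.1 Classes that contain every staircase

For $\zeta=0$ the hard instance is the Boneh–Shaw code [BS98], and the bound is known up to logarithms for $\ell_\infty$ error through [BUV14]. We give a short score-based proof, in the style of [Tar08, DSS+15], that covers $\ell_1$ error and corruption.

*Proof of Theorem 1.2.* We may assume $\tilde\mu\in[0,1]^d$. Let $g=\min\{n,\lfloor1/\varepsilon\rfloor\}$. Split the rows into $N=\lceil n/g\rceil\le1+2\varepsilon n$ consecutive groups of size at most $g$. The rows in a group will be identical. By (F4), the algorithm is $(1,\delta')$-DP for changes of one group, with $N\delta'\le2e/50\le1/8$.

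Split the groups into $M=\lceil N/w\rceil$ consecutive blocks of at most $w=\max\{1,\lfloor\zeta n/g\rfloor\}$ groups. Then $M\le N$ and $\zeta M\le5$.

Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-1,2]$. Given $\theta$, each group in block $a$ independently gets a $1$ in column $j$ with probability
$$p_a(\theta_j)=\sin^2\Big(\frac\pi2\min\{1,\max\{0,M\theta_j-a+1\}\}\Big).$$
Each column consists of ones, then at most one random block, then zeros. A matrix whose columns each consist of ones followed by zeros is a submatrix of $\mathrm{St}_{n+1}$. So $X\in\mathcal C$ if $w=1$. If $w>1$, a block has at most $\zeta n$ rows, and $X$ is $\zeta$-close to $\mathcal C$.

Let $Z_{ij}$ be the derivative in $\theta_j$ of the log-probability of the bit of group $i$ in column $j$. Given $\theta$, these variables are independent with mean zero. We have $(p_a')^2/(p_a(1-p_a))=\pi^2M^2$ on an interval of probability $1/(3M)$, and $Z_{ij}=0$ elsewhere. Thus
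$$\mathbf EZ_{ij}^2=\pi^2M/3,\qquad\mathbf E|Z_{ij}|=2\,\mathbf Ep_a'(\theta_j)=2/3 .$$

*Accuracy forces correlation.* We have $\partial_{\theta_j}\mathbf E[\tilde\mu_j\mid\theta]=\mathbf E[\tilde\mu_j\sum_iZ_{ij}\mid\theta]$. Column $j$ is all zeros when $\theta_j\le0$ and all ones when $\theta_j\ge1$. Integrating over $\theta$ gives
$$\sum_i\mathbf E\langle\tilde\mu,Z_i\rangle=\frac13\sum_j\big(\mathbf E[\tilde\mu_j\mid\theta_j\ge1]-\mathbf E[\tilde\mu_j\mid\theta_j\le0]\big)\ge\frac d3-\mathbf E\|\tilde\mu-\mu\|_1\ge\frac d6 .$$

*Privacy limits correlation.* Let $\tilde\mu'$ be the output when group $i$ is redrawn given $\theta$. It is independent of $Z_i$ given $\theta$. The positive part of $\langle\tilde\mu,Z_i\rangle$ is at most $\|Z_i\|_1$, so privacy gives
$$\mathbf E\langle\tilde\mu,Z_i\rangle\le e\,\mathbf E|\langle\tilde\mu',Z_i\rangle|+\delta'\,\mathbf E\|Z_i\|_1\le e\pi\sqrt{dM/3}+2\delta'd/3 .$$

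Summing over the groups yields $d/12\le Ne\pi\sqrt{dM/3}$, so $N\ge\frac1{60}\sqrt{d/M}$. Now $M\le N$ gives $N=\Omega(d^{1/3})$, and $\zeta M\le5$ gives $N=\Omega(\sqrt{\zeta d})$. ∎

### 6.2 Classes that miss a staircase

We use two known facts about a matrix without $\mathrm{St}_k$.

- **Bounded depth** (Shelah and Hodges; see [ALMM19, Theorem 3]). There is an $h=h(k)$ such that no complete binary decision tree of depth $h$, with nodes that query columns, has every leaf reached by a row.
- **Uniform sampling** [VC71]. The columns, viewed as sets of rows, have VC dimension below $k$, because $k$ shattered rows would contain $\mathrm{St}_k$. So there is an odd $R=R(k)$ such that, with probability at least $1/2$, $R$ independent samples from any distribution on rows estimate all column means to within $1/4$.

*Proof of Theorem 1.3.* Put $\beta=\alpha/4$. Constants below depend only on $k,\alpha,\varepsilon$.

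*Decomposition.* Following Malliaris and Shelah [MS14], call a set of rows *good* if, in every column, the minority value occupies less than a $\beta$ fraction of the set. Every nonempty set $S$ of rows has a good subset of size at least $\beta^h|S|$. Otherwise we could split $S$ recursively $h$ times, each part keeping at least a $\beta$ fraction, and obtain a forbidden tree.

Remove good subsets until fewer than $\beta n$ rows remain. This gives disjoint good sets $S_1,S_2,\dots$, each of size at least $\beta^{h+1}n$, so there are at most $K=\lfloor\beta^{-h-1}\rfloor$ of them. Let $t_a\in\{0,1\}^d$ be the coordinate-wise majority of $S_a$. Then
$$\Big\|\mu-\sum_a\frac{|S_a|}n\,t_a\Big\|_\infty\le2\beta.\tag{8}$$

*The vectors $t_a$ can be found exactly.* With probability at least $\beta^{(h+1)R}$, all of $R$ independent uniform rows fall in $S_a$. Given this, their majority equals $t_a$ in all $d$ coordinates with probability at least $1/2$, since $\beta+1/4<1/2$.

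*Algorithm.* Randomly form $\lfloor n/R\rfloor$ disjoint groups of $R$ rows. Apply (F5) with parameters $(\varepsilon/2,\delta)$ to the group majorities, and add the zero vector to the list. Form all combinations of $K$ listed vectors with coefficients in $\{0,\frac1n,\dots,1\}$. Output a combination $z$ with probability proportional to $\exp(-\varepsilon n\|z-\mu\|_\infty/4)$. One row affects one majority, so this is $(\varepsilon,\delta)$-DP by (F1) and (F5).

*Accuracy.* Any two groups are within total variation distance $O(1/n)$ of $2R$ independent rows. The number of groups with majority $t_a$ therefore has mean $\Omega(n)$ and variance $O(n)$. By Chebyshev's inequality and (F5), all $t_a$ are listed with probability $1-O(1/n)$, once $n_0$ is large.

In that case the combination in (8) is one of at most $(n+1)^{2K}$ candidates. By (F1), the expected error is at most $2\beta+O(\log n/n)\le\alpha$. ∎

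## 7 Related work

*Statistical private mean estimation.* PLAN [ALNP23] adapts its noise to the coordinate variances. Dagan et al. [DJY+24] obtain dimension-free error when the covariance is known. Their bound for unknown covariance contains $\sum_j\sigma_j$, and so needs $\sqrt d$ records on the motivating example. Gaucher et al. [GLS+26] prove that some dependence on $d$ is unavoidable for Gaussians with unknown covariance. Singhal and Steinke [SS21] and Tsfadia [Tsf24] handle hidden subspaces, assuming exact low rank or a spectral gap. We know of no earlier bound below $\sqrt d$ for general hidden halfspaces or other nonlinear factor models.

*Adapting to the data.* Query release with a public universe is well understood [BLR08, HR10]. Steps 2 and 5 of PEEL are a variant of MWEM [HLM12]. Charging a record only until it is removed goes back to [GLM+10] and was developed in [CL23]. PREM [GGK+25] combines it with multiplicative weights. What we add is the use of removal on one random column to bound a record's influence on all $d$ columns.

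The estimates $G_{t,j}$ are a smoothed form of Lipschitz extension [KNRS13]. The committee penalty is modeled on margin losses from boosting. The predictors in Lemma 3.2 are versions of the halving algorithm [Lit88].

*Fingerprinting.* Bun, Nissim and Stemmer [BNS16] derived cube-root lower bounds for private learning from the Boneh–Shaw code. Peikert, shelat and Smith [PSS03] showed that this particular code cannot be shortened. Theorem 1.1 shows that no compressible class yields a stronger privacy lower bound, up to logarithms.

*Staircases.* Missing a staircase also characterizes private PAC learnability of a known class [ALMM19, BLM20]. There, a staircase costs only an iterated logarithm of its size. Here the structure is hidden, and the cost is polynomial. The proof of Theorem 1.3 combines the good sets of [MS14] with the idea of releasing frequently recurring outputs through a histogram, as in [BLM20].

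## 8 Conclusion and future work

Hidden structure of any compressible hereditary kind lowers the cost of private mean estimation from $\sqrt d$ to $d^{1/3}$ records. The cost falls further exactly when the class misses a staircase, and then it is independent of $d$.

*Future work.*

- Dictionary selection searches an exponentially long list, and the sums over committees are superpolynomial. We do not know whether $\tilde O(d^{1/3})$ records suffice in polynomial time, even for halfplanes.
- The bounds are tight in $d$, $\varepsilon$ and $\zeta$, up to logarithms, at constant accuracy. We have not determined the best dependence on $\alpha$ or on the rate $s$.
- PEEL sees all columns at once. It is open whether the same bound holds when the columns arrive as adaptively chosen queries.

## References

- [ALMM19] Alon, Livni, Malliaris, Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
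- [ALNP23] Aumüller, Lebeda, Nelson, Pagh. PLAN: Variance-aware private mean estimation. arXiv:2306.08745.
- [BBG18] Balle, Barthe, Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BLM20] Bun, Livni, Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BLR08] Blum, Ligett, Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
- [BNS16] Bun, Nissim, Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [BS98] Boneh, Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
- [BUV14] Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CL23] Cohen, Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
- [DJY+24] Dagan, Jordan, Yang, Zakynthinou, Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.
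- [DSS+15] Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [GGK+25] Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi, Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
- [GLM+10] Gupta, Ligett, McSherry, Roth, Talwar. Differentially private combinatorial optimization. SODA 2010.
- [GLS+26] Gaucher, Linder, Smith, Ullman, Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- [HLM12] Hardt, Ligett, McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
- [HR10] Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [KNRS13] Kasiviswanathan, Nissim, Raskhodnikova, Smith. Analyzing graphs with node differential privacy. TCC 2013.
- [Lit88] Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
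- [Mat02] Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
- [MS14] Malliaris, Shelah. Regularity lemmas for stable graphs. Trans. AMS, 2014.
- [MT07] McSherry, Talwar. Mechanism design via differential privacy. FOCS 2007.
- [PSS03] Peikert, shelat, Smith. Lower bounds for collusion-secure fingerprinting. SODA 2003.
- [SS21] Singhal, Steinke. Privately learning subspaces. NeurIPS 2021.
- [Tar08] Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
- [Tsf24] Tsfadia. On differentially private subspace estimation in a distribution-free setting. NeurIPS 2024.
- [VC71] Vapnik, Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
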